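\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb,enumitem}

\def\reals{\mathbb{R}}
\def\E{\mathbb{E}}
\def\cS{\mathcal{S}}
\def\cV{\mathcal{V}}
\def\cH{\mathcal{H}}
\def\cL{\mathcal{L}}
\def\T{\top}
\def\eps{\varepsilon}
\def\bstar{\beta^\star}
\def\bhat{\widehat\beta}
\def\bo{b^\circ}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\sep}{sep}
\DeclareMathOperator{\soft}{soft}
\DeclareMathOperator{\clip}{clip}
\DeclareMathOperator{\sq}{sq}
\DeclareMathOperator{\Lip}{Lip}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator*{\argmin}{arg\,min}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\begin{document}

\title{Neumann Networks for Unions of Subspaces:\\
Exact Recovery, Sharp Stability and Near-Optimal Size}
\author{Claude}
\date{Autonomous unpublished manuscript}
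\maketitle

\begin{abstract}
A Neumann network solves a linear inverse problem by summing a truncated series that contains a learned component. Gilton, Ongie and Willett showed that such a network can approximately recover a union of subspaces from noise-free data, provided the forward operator has orthonormal rows and the measured subspaces meet only at zero. Their learned component is in general discontinuous. We assume only that the forward operator is injective on the union, which is necessary. For $K$ subspaces of dimension at most $r$ in $\reals^p$ and $m<p$ measurements, we construct a ReLU learned component that gives exact recovery with any number of blocks. The same network amplifies adversarial noise by at most $1+\eps$ times the least factor possible for any estimator, equals the oracle estimator when the noise is small, and attains the minimax rate under Gaussian noise of unknown level. For fixed $\eps$ it has $O(pm+Kp(r+\log p))$ weights, and we prove that generic unions require $Kr(p-r)-1$ parameters however many blocks are used. Finally, for orthonormal rows we determine up to a constant factor how additional blocks reduce the Lipschitz constant needed for exact recovery.
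\end{abstract}

\section{What a Learned Regularizer Can Achieve}

We study the reconstruction of an image $\bstar\in\reals^p$ from data $y=X\bstar+e$, where $X\in\reals^{m\times p}$ is known and $e$ is noise. The Neumann network of Gilton, Ongie and Willett \cite{GOW} builds $X$ into its architecture and learns a single map $R$, which stands in for the gradient of a regularizer. The architecture is derived for linear $R$, so its use with nonlinear $R$ needs a separate justification.

The justification in \cite[Theorem 1]{GOW} concerns a union $\cS=\cS_1\cup\dots\cup\cS_K$ of subspaces. Suppose that $X$ has orthonormal rows, that it is injective on each $\cS_k$, and that $X\cS_k\cap X\cS_\ell=\{0\}$ for $k\ne\ell$. Then for $B$ blocks and step size $\eta\in(0,1)$ there is a piecewise linear $R^*$ whose Neumann network $\bhat$ satisfies
\begin{equation}\label{eq:old}
\|\bhat(X\bstar)-\bstar\|\le(1-\eta)^{B+1}\|X\bstar\|\qquad(\bstar\in\cS).
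\end{equation}
The authors leave noise and non-orthogonal rows as open questions, and they conjecture that the intersection condition can be weakened. That condition excludes, for example, the $s$-sparse vectors for $2\le s<p$. In addition, $R^*$ generally jumps between its regions, so a ReLU network cannot compute it on the whole space.

In this paper we remove these restrictions and obtain bounds that are sharp in several respects. Let $\tau$ be the lower Lipschitz constant of $X$ on $\cS$.
\begin{itemize}[leftmargin=*]
\item A Neumann network with a ReLU learned component can recover all of $\cS$ \emph{exactly} if and only if $X$ is injective on $\cS$. The subspaces may intersect and the rows of $X$ are arbitrary.
\item The error of this network is at most $(1+\eps)\|e\|/\tau$ for every $e$. No estimator has a constant below $1/\tau$.
\item The same network returns exactly the oracle estimate for small noise. Under Gaussian noise of any level $\sigma$ its risk has the minimax order $\sigma^2(r+\log K)/\tau^2$, where $r$ bounds the dimensions of the subspaces.
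\item The size of the learned component does not depend on $\tau$ or on the angles between the subspaces. Apart from the cost of applying $X$, it is optimal up to a constant when $r\ge\log p$, and up to a factor $\log p$ otherwise.
\item For orthonormal rows and $B$ large enough, the least value of $\Lip(\eta R)$ that permits exact recovery has order $\log(1/\tau)/B$ when $\tau\le1/2$. The construction of \cite{GOW} uses order at least $1/(\tau B)$ already for one subspace.
\end{itemize}

\section{Previous Work}

\subsection{Ideal Decoders}
Injectivity and stability of linear measurements on unions of subspaces were characterized in \cite{LuDo,BD}, and ideal decoders for general models are studied in \cite{Bourrier}. Least squares over the union has error at most $2\|e\|/\tau$ and equals the oracle for small noise. Gaussian risk bounds of order $\sigma^2(r+\log K)$ are classical in model selection \cite{BM}. This decoder is discontinuous in general. On the other hand, Kirszbraun's theorem \cite{Kirszbraun} extends the inverse of $X|_\cS$ to a $1/\tau$-Lipschitz map. This gives the best worst-case constant, but gives no oracle property, no Gaussian rate of the above order and no network. Thus each of our three error guarantees is known separately for some abstract decoder. Our contribution is to obtain them together from one ReLU network of near-optimal size.

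\subsection{Network Decoders}
The closest result that we know is due to Bamberger, Heckel and Krahmer \cite[Theorem 2.4]{BHK}. For any cone with $\tau>0$ and any $\delta>0$, they obtain a ReLU network with two hidden layers whose error on the cone is at most $\delta\|\bstar\|+3\|e\|/\tau$. They give no bound on its width. For finite unions of subspaces we remove the term $\delta\|\bstar\|$, lower $3$ to $1+\eps$, and bound the size. Karnik, Wang and Iwen \cite{KWI} give size bounds for approximate inversion, which are exponential in the intrinsic dimension. Coordinatewise Lipschitz extension \cite{McShane} is used for signal recovery in \cite{JAW}, at the price of a factor $\sqrt p$. Brunck et al.\ \cite{Brunck} recently proved that every ReLU network has an exact equivalent with two hidden layers. Our learned component can therefore be given that depth if the size bound is dropped.

\subsection{Constructive Extension and Aggregation}
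The estimator that our network follows minimizes a maximum of quadratics. This objective is related to constructive proofs of Kirszbraun's theorem \cite{BW,ALM}, and its analysis uses the variance identity behind $Q$-aggregation \cite{DRZ}. Algorithms for approximate Kirszbraun extension from finite sets appear in \cite{ZBKM}, and our iteration resembles the enclosing-ball iteration of \cite{BC}. Exact agreement with the oracle is known for quadratic-envelope penalties in sparse recovery \cite{CGO}. To build the network we use Yarotsky's squaring network \cite{Yarotsky}, made homogeneous in the spirit of \cite{BHK}, the tower approximation of the Euclidean norm \cite{BTN}, and parallel prefix computation \cite{LF}.

\section{Neumann Networks}

\subsection{Network Architecture}
Given $R:\reals^p\to\reals^p$, a step size $\eta>0$ and a number of blocks $B\ge1$, the Neumann network of \cite{GOW} is
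\begin{equation}\label{eq:nn}
\bhat(y)=\sum_{j=0}^BF^j(z),\qquad z=\eta X^\T y,\qquad F=I-\eta X^\T X-\eta R,
\end{equation}
where $F^j$ is the $j$-fold composition.

We assume throughout that $X$ has full row rank, so that $m\le p$. This loses nothing. If the columns of $Q$ are an orthonormal basis of the range of $X$, then replacing $(X,y,e)$ by $(Q^\T X,Q^\T y,Q^\T e)$ leaves \eqref{eq:nn} unchanged, does not increase the noise, and keeps white Gaussian noise white. For a general matrix, $m$ should be read as the rank.

A \emph{ReLU network} is a finite acyclic graph in which each non-input node computes an affine function of its predecessors, optionally followed by $t\mapsto t_+=\max(t,0)$. Skip connections are allowed. The \emph{size} is the number of edges, that is, of weights, and the \emph{depth} is the length of the longest path. The networks we construct are \emph{bias-free}, and hence positively homogeneous. Absolute values and pairwise maxima and minima cost $O(1)$ weights. So does each coordinate of
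\[
\soft(v,\theta)=(v-\theta)_+-(-v-\theta)_+,\qquad \clip(v,\theta)=v-\soft(v,\theta),
\]
where $\theta\ge0$ is a scalar input. Note that $\soft(v,0)=v$, and that $\soft(v,\theta)=0$ when $\theta\ge\|v\|_\infty$.

A nonzero null space lets the block map $F$ tell its successive inputs apart. This gives the following reduction.

\begin{lemma}\label{lem:embed}
Let $D:\reals^m\to\reals^p$ be a bias-free ReLU network, let $\eta>0$, and suppose that $m<p$ or $B=1$. Then there is a bias-free ReLU network $R$ for which $\bhat=D$. Its size exceeds that of $D$ by $O(pm)$ and its depth by $O(1)$. If $m<p$, one $R$ serves for all $B\ge2$.
\end{lemma}

The proof is in the Appendix, as are all later proofs.

\subsection{Preconditioning and Unrolled Gradient Descent}\label{sec:variants}
Two related estimators are considered in \cite{GOW}. The preconditioned Neumann network is the sum in \eqref{eq:nn} with $z=T_\lambda X^\T y$ and $F=\lambda T_\lambda-R$, where $T_\lambda=(X^\T X+\lambda I)^{-1}$ and $\lambda>0$. Unrolled gradient descent uses the $z$ and $F$ of \eqref{eq:nn}, sets $\beta^{(0)}=z$ and $\beta^{(j+1)}=F(\beta^{(j)})+z$, and returns $\beta^{(B)}$. Our main theorem extends to both.

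\section{Theory}

Let $\cS=\bigcup_{k=1}^K\cS_k$ with $1\le\dim\cS_k\le r$. Let the columns of $U_k$ be an orthonormal basis of $\cS_k$, and put $\cV_k=X\cS_k$. Define
\[
\tau=\min\left\{\frac{\|X(\beta-\beta')\|}{\|\beta-\beta'\|}:\ \beta,\beta'\in\cS,\ \beta\ne\beta'\right\}.
\]
The minimum exists because $\cS-\cS$ is the finite union of the subspaces $\cS_k+\cS_\ell$. Hence $\tau>0$ exactly when $X$ is injective on $\cS$. Injectivity is necessary for recovering all of $\cS$, and we assume it from now on. The \emph{oracle estimators} and their residuals are
\[
\beta_k=\beta_k(y)=U_k(XU_k)^+y,\qquad d_k=\|y-X\beta_k\|=\dist(y,\cV_k),\qquad d=\min_kd_k .
\]
We address two questions.
\begin{enumerate}
\item How accurate can a Neumann network be on $\cS$ in the presence of noise?
\item How large, and how steep, must its learned component be?
\end{enumerate}
Theorem~\ref{thm:main} is our main result. Theorem~\ref{thm:lower} gives the matching lower bounds, and Theorem~\ref{thm:lip} concerns Lipschitz constants.

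\subsection{Images in a Single Subspace}
Fix $\alpha\in(0,1/2]$. Multiplying $X$, $y$ and $e$ by $L=1/(\tau\sqrt{1-\alpha})$ leaves the oracle estimates unchanged and ensures that
\begin{equation}\label{eq:norm}
\|\beta-\beta'\|^2\le(1-\alpha)\|X(\beta-\beta')\|^2\qquad(\beta,\beta'\in\cS).
\end{equation}
In these units we want an estimate $b$ whose error is at most the noise, whichever image is the true one. The largest violation of this requirement on one subspace is
\[
\phi_k(b)=\max_{\beta\in\cS_k}\ \bigl\{\|b-\beta\|^2-\|y-X\beta\|^2\bigr\}.
\]
It is a well-conditioned quadratic centered at the oracle estimate.

\begin{lemma}\label{lem:single}
Assume \eqref{eq:norm}. Let $M_k=U_k^\T X^\T XU_k-I$ and $A_k=I+U_kM_k^{-1}U_k^\T$. Then $M_k\succ0$, $I\preceq A_k\preceq\alpha^{-1}I$, and
\[
\phi_k(b)=(b-\beta_k)^\T A_k(b-\beta_k)-d_k^2 .
\]
The maximum is attained at $u_k(b)=b-A_k(b-\beta_k)\in\cS_k$.
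\end{lemma}

\subsection{Images in a Union of Subspaces}
For the union we minimize the largest violation:
\[
\Phi(b)=\max_k\phi_k(b),\qquad \bo=\bo(y)=\argmin_{b\in\reals^p}\Phi(b).
\]
Since $\Phi-\|\cdot\|^2$ is convex, the minimizer exists and is unique, and
\begin{equation}\label{eq:strong}
\Phi(b)\ge\Phi(\bo)+\|b-\bo\|^2 .
\end{equation}
By a \emph{decomposition} of $y$ we mean an identity $y=X\bstar+e$ together with an index $k$ such that $\bstar\in\cS_k$. For a decomposition we write
\[
\omega=\max_\ell\|P_{\cV_k+\cV_\ell}\,e\|\le\|e\|,
\]
where $P_\cV$ is the orthogonal projector onto $\cV$. Although $\bo$ is designed for the worst case, it also ignores noise that is nearly orthogonal to the model.

\begin{lemma}\label{lem:minimax}
Assume \eqref{eq:norm}.
\begin{enumerate}[label=(\roman*)]
\item For every decomposition of $y$, $\|\bo-\bstar\|\le\min\{\|e\|,\ \omega/\sqrt\alpha\}$.
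\item If $k$ is an index with $d_\ell\ge2d_k/\alpha$ for all $\ell\ne k$, then $\bo=\beta_k$.
\end{enumerate}
\end{lemma}

The map $\bo$ need not be piecewise linear. Approximating it uniformly on the unit sphere would add an error proportional to $\|y\|$, which would destroy exact recovery. We instead approximate it with an error proportional to the residual $d$. The network first computes a crude estimate whose error is proportional to $d$. After that it squares and multiplies only \emph{differences} of estimates, which are again proportional to $d$. All rounding errors therefore vanish on the model, including at intersections of subspaces.

For $\bstar\in\cS_k$ let $\sep_k(\bstar)=\min_{\ell\ne k}\dist(X\bstar,\cV_\ell)$, which is $+\infty$ if $K=1$. Our main theorem is as follows.

\begin{theorem}\label{thm:main}
Let $X$ be injective on $\cS$. Let $\eps\in(0,1]$, $\eta>0$ and $B\ge1$, and suppose that $m<p$ or $B=1$. There is a bias-free ReLU network $R$ with
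\[
\text{size }\ O\bigl(pm+\eps^{-5}Kp(r+\log p)\bigr)\qquad\text{and depth }\ O\bigl(\eps^{-5}\log(2Kp)\bigr)
\]
whose Neumann network has the following properties for every $k$, every $\bstar\in\cS_k$ and $y=X\bstar+e$.
\begin{enumerate}[label=(\alph*)]
\item For every $e$,
\[
\|\bhat(y)-\bstar\|\le\frac{1+\eps}{\tau}\,\|e\| .
\]
In particular $\bhat(X\bstar)=\bstar$.
\item If $\|e\|\le\frac{\eps}{20}\sep_k(\bstar)$, then $\bhat(y)$ equals the oracle estimate $\beta_k(y)$.
\item For every $\sigma>0$, if $e\sim\mathcal N(0,\sigma^2I)$ then
\[
\E\|\bhat(y)-\bstar\|^2\le\frac{64\,\sigma^2(r+\ln K)}{\eps\,\tau^2}.
\]
\end{enumerate}
The implied constants are absolute. If $m<p$, one $R$ serves for all $B\ge2$.
\end{theorem}

The hypotheses of \eqref{eq:old} imply injectivity on $\cS$, so (a) replaces the right side of \eqref{eq:old} by zero. It also settles the conjecture of \cite{GOW} for recovery of the whole union, since injectivity cannot be weakened. The remaining case, $m=p$ with $B\ge2$, is treated in Theorems~\ref{thm:lower}(v) and~\ref{thm:lip}(a).

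If $\bstar$ lies in no subspace other than $\cS_k$, then $\sep_k(\bstar)>0$ by injectivity. In that case (a), (b) and dominated convergence give
\[
\lim_{\sigma\to0}\sigma^{-2}\,\E\|\bhat(y)-\bstar\|^2=\tr\bigl((U_k^\T X^\T XU_k)^{-1}\bigr),
\]
which is the oracle risk with its exact constant. Part (a) also covers images off the model. For any $\beta\in\reals^p$ and $\beta'\in\cS$ it gives
\[
\|\bhat(X\beta+e)-\beta\|\le\|\beta-\beta'\|+\frac{1+\eps}{\tau}\|X(\beta-\beta')+e\| .
\]

\begin{corollary}\label{cor:main}
Theorem~\ref{thm:main} holds for the preconditioned Neumann network with any $\lambda>0$. It also holds for unrolled gradient descent, with $R$ depending on $B$.
\end{corollary}

\subsection{Sharpness}

\begin{theorem}\label{thm:lower}
Let (a) and (b) denote the properties in Theorem~\ref{thm:main}.
\begin{enumerate}[label=(\roman*)]
\item For every $X$ and $\cS$, an estimator whose error is at most $C\|e\|$ for all $\bstar\in\cS$ and all $e$ has $C\ge1/\tau$.
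\item There are $X$ and $\cS$ such that, for every $\eps\in(0,1]$, no estimator satisfies both (a) and the version of (b) with $2\eps$ in place of $\eps/20$.
\item For all $r,K,\tau$ there are $X$ and $\cS$ on which every estimator has worst-case Gaussian risk at least $c\,\sigma^2(r+\ln K)/\tau^2$, where $c>0$ is absolute.
\item Fix $X$ with $m\ge2r$. For almost every $K$-tuple of $r$-dimensional subspaces, $X$ is injective on $\cS$ and the following holds. Let $R$ be a ReLU network with $N$ weights and biases, and let $B$ and $\eta$ be arbitrary. If the Neumann network satisfies (b) for some $\eps>0$, then $N\ge Kr(p-r)-1$. If it merely recovers $\cS$ exactly from noise-free data, then $N\ge Kr(p-m)-1$.
\item If $X=I_2$, $\cS$ is a coordinate axis, $\eta=1$ and $B=2$, then no continuous $R$ gives (b).
\end{enumerate}
\end{theorem}

For example, if $\eps$ is fixed, $r\ge\log p$ and $2r\le m\le Kr$, then the number of parameters needed in Theorem~\ref{thm:main} is $\Theta(Krp)$ for almost every union. Part (v) shows that the condition ``$m<p$ or $B=1$'' cannot be deleted.

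\subsection{The Role of the Blocks}
By Theorem~\ref{thm:lower}(iv), additional blocks cannot save many parameters. They can, however, make the learned component much less steep. In this subsection $R$ is a general map, as it is in \cite[Theorem 1]{GOW}.

\begin{theorem}\label{thm:lip}
Let $X$ be injective on $\cS$, let $0<\eta\le\|X\|^{-2}$, and let $B\ge1$.
\begin{enumerate}[label=(\alph*)]
\item Whether or not $m<p$, there is a Lipschitz $R$ such that $\|\bhat(X\bstar+e)-\bstar\|\le\|e\|/\tau$ for all $\bstar\in\cS$ and all $e$.
\item Suppose that $XX^\T=I$, $\tau\le1/2$ and $B\ge\max\{1/\eta,\ln(1/\tau)\}$. Let $\Lambda^\star$ be the infimum of $\Lip(\eta R)$ over all $R$ with $\bhat(X\bstar)=\bstar$ on $\cS$. Then
\[
\frac{\ln(1/\tau)}{B}\le\Lambda^\star\le90\,\frac{\ln(1/\tau)}{B}.
\]
\end{enumerate}
\end{theorem}

For comparison, the linear map of \cite[Lemma 1]{GOW} for a single subspace has $\Lip(\eta R)\ge\sqrt{\tau^{-2}-1}/B$.

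\section{Discussion and Conclusions}
On a finite union of subspaces, a Neumann network with a ReLU learned component can essentially match every other estimator. It needs no more of the measurements than injectivity, and it loses an arbitrarily small factor in worst-case stability. Its size is close to that of a list of bases for the subspaces.

Like the theorem of \cite{GOW}, these are existence results, and they do not show that training finds the network. The bounds in Theorem~\ref{thm:main} control the reconstruction error at every input, but they do not bound the global Lipschitz constant of the network or the magnitudes of its weights. We have not optimized the factor $\eps^{-5}$, and we do not know whether the term $\log p$ in the size is needed.

\appendix
\section*{Appendix}
\renewcommand{\thesubsection}{A.\arabic{subsection}}
\setcounter{subsection}{0}

\subsection{Proof of Lemma \ref{lem:embed}}
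It suffices to construct $F$, because $R=\eta^{-1}(I-\eta X^\T X-F)$ costs only $O(pm)$ further weights. The matrix $Y=\eta^{-1}(XX^\T)^{-1}X$ satisfies $Yz=y$. For $B=1$ take $F(x)=D(Yx)-x$.

Now let $m<p$ and $B\ge2$. Let $P$ be the projector onto the row space of $X$, which can be applied with $O(pm)$ weights, and let $n$ be a unit vector in $\ker X$. By continuity and homogeneity there is a $c$ with $\|D(Yu)-2u\|\le c\|u\|_1$ for all $u$. Put $M=1+(1+\sqrt p)c$ and
\[
f_1(u)=u+M\|u\|_1n,\qquad f_2(u)=D(Yu)-2u-M\|u\|_1n .
\]
Choose $C$ with $\|f_i(u)\|_\infty\le C\|u\|_1$ for $i=1,2$. Writing $u=Px$ and $t=\langle n,x\rangle$, define
\[
F(x)=\soft\bigl(f_1(u),\,C|t|\bigr)+\soft\bigl(f_2(u),\,C\bigl|t-M\|u\|_1\bigr|\bigr).
\]
At $x=z$ we have $u=z$ and $t=0$, so $F(z)=f_1(z)$. At $x=f_1(z)$ we have $u=z$ and $t=M\|z\|_1$, so $F^2(z)=f_2(z)$. At $x=f_2(z)$ we have $\|u\|_1\le\sqrt p\,c\|z\|_1$ and $t\le(c-M)\|z\|_1\le-\|u\|_1$. Both thresholds are then at least $C\|u\|_1$, so $F^3(z)=0$. Since $F(0)=0$, the sum \eqref{eq:nn} equals $z+f_1(z)+f_2(z)=D(y)$ for every $B\ge2$. \qed

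\subsection{Proof of Lemmas \ref{lem:single} and \ref{lem:minimax}}
By \eqref{eq:norm} with $\beta'=0$ we have $M_k\succeq\frac{\alpha}{1-\alpha}I$, which gives the bounds on $A_k$. Write $\beta=\beta_k+U_kv$ and $c=b-\beta_k$. Since $y-X\beta_k$ is orthogonal to $\cV_k$,
\[
\|b-\beta\|^2-\|y-X\beta\|^2=\|c\|^2-2c^\T U_kv-v^\T M_kv-d_k^2 .
\]
This is maximal at $v=-M_k^{-1}U_k^\T c$, and Lemma~\ref{lem:single} follows.

We turn to Lemma~\ref{lem:minimax}(i). The gradient of $\phi_\ell$ at $b$ is $2(b-u_\ell(b))$. At the minimizer of a finite maximum of differentiable convex functions, zero is a convex combination of the active gradients. Hence there is a finitely supported random element $u$ of $\cS$ with $\E u=\bo$, all of whose values satisfy $\Phi(\bo)=\|\bo-u\|^2-\|y-Xu\|^2$. Put $\xi=X(u-\bstar)$ and $\bar\xi=\E\xi$. If $u'$ is an independent copy of $u$, then \eqref{eq:norm} gives
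\[
\E\|\bo-u\|^2=\tfrac12\E\|u-u'\|^2\le(1-\alpha)\bigl(\E\|\xi\|^2-\|\bar\xi\|^2\bigr).
\]
Since $y-Xu=e-\xi$, and since $\bstar$ competes in the maximum defining $\Phi$,
\[
\|\bo-\bstar\|^2\le\Phi(\bo)+\|e\|^2\le2\langle e,\bar\xi\rangle-\alpha\E\|\xi\|^2-(1-\alpha)\|\bar\xi\|^2 .
\]
The right side is at most $2\langle e,\bar\xi\rangle-\|\bar\xi\|^2\le\|e\|^2$. Each value of $\xi$ lies in some $\cV_k+\cV_\ell$, so the right side is also at most $\E(2\omega\|\xi\|-\alpha\|\xi\|^2)\le\omega^2/\alpha$.

For (ii), let $\beta\in\cS_\ell$ with $\ell\ne k$, and put $a=\|y-X\beta\|\ge2d_k/\alpha$. Then $(1-\alpha)(a+d_k)\le a-d_k$, and so
\[
\|\beta_k-\beta\|^2\le(1-\alpha)(a+d_k)^2\le a^2-d_k^2 .
\]
Thus $\phi_\ell(\beta_k)\le-d_k^2=\phi_k(\beta_k)$. As $\Phi\ge\phi_k\ge-d_k^2$ everywhere, $\beta_k$ minimizes $\Phi$. \qed

\subsection{An Inexact Iteration}
The next lemma shows that a number of subgradient steps depending only on $\alpha$ is enough. The iteration does not use the decomposition of $y$, so the conclusion holds for all decompositions at once. Put
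\[
\gamma=(\alpha/8)^4,\qquad T=\lceil\gamma^{-1}\ln(128/\alpha^2)\rceil .
\]

\begin{lemma}\label{lem:iter}
Assume \eqref{eq:norm} and let $0\le\Delta\le\alpha d/(8\sqrt p)$. Consider a finite sequence $b_0,b_1,\dots$ in which $b_0$ is within distance $\Delta$ of $\conv\{\beta_\ell:d_\ell^2\le d^2+\Delta^2\}$, and $b_{t+1}=b_t-\gamma g_t$ with $g_t$ within distance $\Delta$ of
\[
\conv\{A_\ell(b_t-\beta_\ell):\ \phi_\ell(b_t)\ge\Phi(b_t)-\Delta^2\}.
\]
Take any decomposition of $y$ and put $s=\min\{\|e\|,\ \omega/\sqrt\alpha+\|e\|/\sqrt p\}$. Then every term satisfies $\|b_t-\bo\|\le4s$, and every $\ell$ with $\phi_\ell(b_t)=\Phi(b_t)$ satisfies $d_\ell\le14\|e\|/\alpha$. If the sequence reaches $b_T$, then $\|b_T-\bo\|\le\alpha s/2$.
\end{lemma}

\begin{proof}
We have $\omega\le s$, and $\Delta\le\alpha s/8$ because $d\le\|e\|$. Lemma~\ref{lem:minimax} gives $\|\bo-\bstar\|\le s$.

If $d_\ell^2\le d^2+\Delta^2$, then $\xi=X(\beta_\ell-\bstar)$ satisfies $\|e-\xi\|^2\le\|e\|^2+\Delta^2$. Hence $\|\xi\|^2\le2\omega\|\xi\|+\Delta^2$, and $\|\beta_\ell-\bstar\|\le\|\xi\|\le2\omega+\Delta$. It follows that $\|b_0-\bo\|\le2\omega+2\Delta+s\le4s$.

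Suppose that $w=b_t-\bo$ has norm at most $4s$, so that $x=b_t-\bstar$ has norm at most $5s$. Let $\phi_\ell(b_t)\ge\Phi(b_t)-\Delta^2$, and put $v=u_\ell(b_t)-\bstar$ and $\xi=Xv$. Then
\[
\|x-v\|^2-\|e-\xi\|^2=\phi_\ell(b_t)\ge\|x\|^2-\|e\|^2-\Delta^2 .
\]
Expanding and using \eqref{eq:norm}, we get
\[
\alpha\|\xi\|^2\le\|\xi\|^2-\|v\|^2\le2\langle e,\xi\rangle-2\langle x,v\rangle+\Delta^2\le12s\|\xi\|+\Delta^2 .
\]
So $\|\xi\|\le13s/\alpha$, and $d_\ell\le\|e-\xi\|\le14\|e\|/\alpha$. Also $A_\ell(b_t-\beta_\ell)=x-v$, which gives
\[
\|g_t\|\le5s+13s/\alpha+\Delta\le16s/\alpha .
\]
For the same indices $\ell$, the bound $A_\ell\succeq I$ and \eqref{eq:strong} give
\[
2\langle A_\ell(b_t-\beta_\ell),w\rangle\ge\phi_\ell(b_t)-\phi_\ell(\bo)+\|w\|^2\ge2\|w\|^2-\Delta^2 .
\]
Therefore $2\langle g_t,w\rangle\ge2\|w\|^2-\Delta^2-2\Delta\|w\|\ge\|w\|^2-2\Delta^2$, and
\[
\|b_{t+1}-\bo\|^2\le(1-\gamma)\|w\|^2+\gamma\bigl(2\Delta^2+\gamma\|g_t\|^2\bigr)\le(1-\gamma)\|w\|^2+\gamma\,\frac{\alpha^2s^2}{8}.
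\]
This preserves the bound $4s$. It also yields $\|b_T-\bo\|^2\le16s^2e^{-\gamma T}+\alpha^2s^2/8\le\alpha^2s^2/4$.
\end{proof}

\subsection{Selection by a ReLU Network}
Each step of the iteration asks for a convex combination of vectors whose scores are nearly maximal. The following network produces one, with errors proportional to an input scale $\rho$.

\begin{lemma}\label{lem:select}
Let $q\ge\max(p,2)$ and $C>0$. There is a bias-free ReLU network of size $O(Kp\log q)$ and depth $O(\log(Kq))$ with the following property. Its inputs are numbers $\rho,\rho_1,\dots,\rho_K\ge0$ and vectors $v_\ell\in\reals^p$ and $x_\ell,x_\ell'\in\reals^{2p}$ for $1\le\ell\le K$. Put $f_\ell=\|x_\ell\|^2-\|x'_\ell\|^2$, and suppose that
\begin{enumerate}[label=(H\arabic*)]
\item some index $\ell^*$ maximizing $f_\ell$ has $\rho_{\ell^*}\le C\rho$;
\item whenever $\rho_\ell\le2C\rho$, all entries of $v_\ell,x_\ell,x'_\ell$ have absolute value at most $q\rho$.
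\end{enumerate}
Then the output is within distance $\rho/q$ of $\conv\{v_\ell:f_\ell\ge f_{\ell^*}-(\rho/q)^2\}$.
\end{lemma}

\begin{proof}
Put $H=2q\rho$ and $n=\lceil\log_2(64q^5)\rceil$. With $\zeta(t)=\min(2t,2H-2t)$, define
\[
\sq(x)=t-\sum_{i=1}^n4^{-i}\zeta^i(t),\qquad t=\min(|x|,H),
\]
where $\zeta^i$ is the $i$-fold composition. This is a bias-free network of size $O(n)$ in $(x,\rho)$. It vanishes if $\rho=0$. If $\rho>0$, rescaling \cite[Proposition 2]{Yarotsky} shows that it is the piecewise linear interpolant of $t^2/H$ at the multiples of $2^{-n}H$. Thus $0\le\sq\le H$ everywhere. Comparing slopes on each interval shows that
\begin{equation}\label{eq:sq}
x\mapsto\sq(x)-x^2/H\quad\text{vanishes at $0$ and is $2^{-n}$-Lipschitz on $[-H,H]$.}
\end{equation}

The network computes
\begin{align*}
\psi_\ell&=\sum_i\sq(x_{\ell,i})-\sum_i\sq(x'_{\ell,i})-\frac{10pq}{C}(\rho_\ell-C\rho)_+,\\
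w_\ell&=\Bigl(\rho-4q^3\bigl(\max_j\psi_j-\psi_\ell\bigr)\Bigr)_+,\qquad
\lambda_\ell=\max_{j\le\ell}w_j-\max_{j<\ell}w_j,
\end{align*}
where an empty maximum is $0$. Coordinate $i$ of its output is
\begin{equation}\label{eq:out}
\frac q2\sum_\ell\bigl[\sq(v_{\ell,i}+\lambda_\ell)-\sq(v_{\ell,i}-\lambda_\ell)\bigr].
\end{equation}
All prefix maxima can be formed with $O(K)$ pairwise maxima in $O(\log 2K)$ rounds \cite{LF}, so the size and depth are as claimed.

If $\rho=0$, the output is $0$, and $v_{\ell^*}=0$ by (H1) and (H2). Let $\rho>0$. The $\lambda_\ell$ are nonnegative and sum to $\max_jw_j=\rho$. Indices with $\lambda_\ell=0$ contribute nothing to \eqref{eq:out}.

Suppose that $\lambda_\ell>0$. Then $w_\ell>0$, so $\psi_\ell>\psi_{\ell^*}-\rho/(4q^3)$. By (H1), $\psi_{\ell^*}$ has no penalty term and is at least $-2pH$. If $\rho_\ell>2C\rho$, we would have $\psi_\ell\le2pH-5pH\le\psi_{\ell^*}-pH$, a contradiction. So (H2) applies to $\ell$, as it does to $\ell^*$. By \eqref{eq:sq},
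\[
\psi_\ell\le f_\ell/H+4p2^{-n}H,\qquad \psi_{\ell^*}\ge f_{\ell^*}/H-4p2^{-n}H .
\]
Consequently
\[
f_{\ell^*}-f_\ell\le8p2^{-n}H^2+\frac{\rho H}{4q^3}\le(\rho/q)^2 .
\]
Finally $|v_{\ell,i}\pm\lambda_\ell|\le H$, so by \eqref{eq:sq} the contribution of $\ell$ to \eqref{eq:out} differs from $\lambda_\ell v_{\ell,i}/\rho$ by at most $q2^{-n}\lambda_\ell$. The output is therefore within $\sqrt p\,q2^{-n}\rho\le\rho/q$ of $\sum_\ell(\lambda_\ell/\rho)v_\ell$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:main} and Corollary \ref{cor:main}}
By Lemma~\ref{lem:embed} it suffices to construct a bias-free network $D$ with properties (a)--(c). If $K=1$, take $D=\beta_1$, whose error is at most $\|P_{\cV_1}e\|/\tau$. Let $K\ge2$ and $\alpha=\eps/2$. The network $D$ begins by multiplying its input by $L$, and in Steps 1--4 we use the units of \eqref{eq:norm}.

\medskip\noindent\emph{Step 1: residuals.}
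We first approximate the Euclidean norm on $\reals^m$. Let $h=\lceil\log_2(2p)\rceil$ and $J=2h$. On $\reals^2$ the function
\[
v\mapsto\sin\frac{\pi}{2J}\sum_{j=0}^{J-1}\Bigl|v_1\sin\frac{\pi j}{J}+v_2\cos\frac{\pi j}{J}\Bigr|
\]
lies between $\cos(\frac\pi{2J})\|v\|$ and $\|v\|$. Indeed, at $(\cos\vartheta,\sin\vartheta)$ it has period $\pi/J$ in $\vartheta$ and equals $\cos(\vartheta-\frac\pi{2J})$ for $0\le\vartheta\le\pi/J$. Pad the input with zeros to length $2^h$, apply this function at each node of a binary tree of height $h$, and double the result. Since $\cos^h(\frac\pi{4h})\ge1/2$, we obtain a network $\nu$ of size $O(p\log 2p)$ and depth $O(\log 2p)$ with $\|v\|\le\nu(v)\le2\|v\|$.

Compute each $\beta_\ell$ and each $y-X\beta_\ell$, using $O(pr)$ weights per index. Put $\rho_\ell=\nu(y-X\beta_\ell)$ and $\rho=\min_\ell\rho_\ell$. Then
\[
d_\ell\le\rho_\ell\le2d_\ell,\qquad d\le\rho\le2d .
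\]
We will use Lemma~\ref{lem:select} with $C=30/\alpha$ and $q=64p/\alpha^2$, padding vectors with zeros as needed. The number $\Delta=\rho/q$ is at most $\alpha d/(8\sqrt p)$, as Lemma~\ref{lem:iter} requires.

For the analysis, fix $k_0$ with $d_{k_0}=d$. We call the decomposition with $\bstar=\beta_{k_0}$ the \emph{nearest} one. It has $s\le\|e\|=d$. By \eqref{eq:norm},
\begin{equation}\label{eq:close}
\|\beta_\ell-\beta_{k_0}\|\le d_\ell+d .
\end{equation}

\medskip\noindent\emph{Step 2: the starting point.}
Define $a\in\reals^p$ by the McShane-type formula $a_i=\min_\ell(\beta_{\ell,i}+\rho_\ell)$. Taking $\ell=k_0$ gives $a_i\le\beta_{k_0,i}+2d$, and \eqref{eq:close} gives $a_i\ge\beta_{k_0,i}-d$. Apply Lemma~\ref{lem:select} to
\[
v_\ell=\beta_\ell-a,\qquad x_\ell=0,\qquad x'_\ell=y-X\beta_\ell ,
\]
so that $f_\ell=-d_\ell^2$. Condition (H1) holds with $\ell^*=k_0$. If $\rho_\ell\le60\rho/\alpha$, all entries are bounded by $d_\ell+3d\le q\rho$, which is (H2). Adding $a$ to the output gives a point $b_0$ as required in Lemma~\ref{lem:iter}.

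\medskip\noindent\emph{Step 3: the iteration.}
Suppose that $b_0,\dots,b_t$ have been computed and satisfy the hypotheses of Lemma~\ref{lem:iter}. Apply Lemma~\ref{lem:select} to
\[
v_\ell=A_\ell(b_t-\beta_\ell),\qquad
x_\ell=\bigl(b_t-\beta_\ell,\ M_\ell^{-1/2}U_\ell^\T(b_t-\beta_\ell)\bigr),\qquad
x'_\ell=y-X\beta_\ell .
\]
These vectors cost $O(pr)$ weights per index, and $f_\ell=\phi_\ell(b_t)$ by Lemma~\ref{lem:single}. We check the hypotheses using the nearest decomposition. By Lemma~\ref{lem:iter}, a maximizing index has $\rho_\ell\le28d/\alpha\le C\rho$, which is (H1). By Lemmas~\ref{lem:minimax} and~\ref{lem:iter}, $\|b_t-\beta_{k_0}\|\le5d$. If $\rho_\ell\le60\rho/\alpha$, then \eqref{eq:close} gives $\|b_t-\beta_\ell\|\le6d+d_\ell\le63\rho/\alpha$. As $A_\ell\preceq\alpha^{-1}I$, all three vectors have norm at most $63\rho/\alpha^2\le q\rho$, which is (H2).

The output is thus an admissible $g_t$, and we set $b_{t+1}=b_t-\gamma g_t$. After $T$ steps we have $\|b_T-\bo\|\le\alpha s/2$ for every decomposition. In particular $\|b_T-\bo\|\le d$.

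\medskip\noindent\emph{Step 4: exact agreement with the oracle.}
Define
\[
\theta_\ell=\Bigl(\min_{j\ne\ell}\rho_j-\frac4\alpha\rho_\ell\Bigr)_+,\qquad
D(y)=b_T+\sum_\ell\clip(\beta_\ell-b_T,\theta_\ell).
\]
The minima are obtained from prefix and suffix minima with $O(K)$ weights. If $\theta_\ell>0$, then $\rho_\ell$ is the unique smallest of the $\rho_j$, so this happens for at most one $\ell$. In that case $d_j\ge2d_\ell/\alpha$ for all $j\ne\ell$, and $\bo=\beta_\ell$ by Lemma~\ref{lem:minimax}(ii). Hence each coordinate of $D(y)$ always lies between the corresponding coordinates of $b_T$ and $\bo$. For every decomposition it follows that
\begin{equation}\label{eq:final}
\|D(y)-\bstar\|\le\|b_T-\bo\|+\|\bo-\bstar\|\le(1+\alpha/2)s .
\end{equation}

The hypothesis of (b) is unaffected by the rescaling and reads $\|e\|\le\frac{\alpha}{10}\sep_k(\bstar)$. It implies, for $\ell\ne k$,
\[
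d_\ell\ge\sep_k(\bstar)-\|e\|\ge9\|e\|/\alpha\ge9d_k/\alpha .
\]
So $\bo=\beta_k$, and $\theta_k\ge d_k/\alpha\ge\|b_T-\beta_k\|$. For $\ell\ne k$ we have $\rho_k\le2d_k\le\rho_\ell$, so $\theta_\ell=0$. Therefore $D(y)=\beta_k$, which proves (b).

\medskip\noindent\emph{Step 5: error and size.}
Since $(1-\alpha)^{-1/2}\le1+\alpha$ for $\alpha\le1/2$, we have $(1+\alpha/2)L\le(1+\eps)/\tau$. In the original units \eqref{eq:final} becomes
\[
\|D(y)-\bstar\|\le\frac{1+\eps}{\tau}\min\Bigl\{\|e\|,\ \sqrt{2/\eps}\,\omega+\|e\|/\sqrt p\Bigr\}.
\]
This proves (a). For Gaussian noise, $\omega^2/\sigma^2$ is a maximum of $K$ chi-squared variables with at most $2r$ degrees of freedom each. Hence $\E\exp(\omega^2/4\sigma^2)\le K2^r$, and Jensen's inequality gives $\E\omega^2\le4\sigma^2(r\ln2+\ln K)$. Since $\E\|e\|^2\le p\sigma^2$,
\[
\E\|D(y)-\bstar\|^2\le\frac{4\sigma^2}{\tau^2}\Bigl(\frac{16(r\ln2+\ln K)}{\eps}+2\Bigr)\le\frac{64\sigma^2(r+\ln K)}{\eps\tau^2}.
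\]
This proves (c).

The network has $T+O(1)$ stages, each of size $O(Kp(r+\log q))$ and depth $O(\log(Kq))$. The stated bounds follow because $T\log(1/\alpha)=O(\eps^{-5})$. This proves Theorem~\ref{thm:main}.

\medskip\noindent\emph{The corollary.}
For the preconditioned network, $z=X^\T(XX^\T+\lambda I)^{-1}y$ lies in the row space and $y$ is a linear function of $z$. Moreover $\lambda T_\lambda=I-X^\T(XX^\T+\lambda I)^{-1}X$ costs $O(pm)$ weights. The proof of Lemma~\ref{lem:embed} uses nothing else.

Unrolled gradient descent coincides with \eqref{eq:nn} when $B=1$. For $B\ge2$ and $m<p$, use the notation $u,t,n,Y$ from the proof of Lemma~\ref{lem:embed}, and take
\[
F(x)=\soft\Bigl((t+\|u\|_1)n,\ C\bigl(t-(B-2)\|u\|_1\bigr)_+\Bigr)+\soft\Bigl(D(Yu)-u,\ C\bigl((B-1)\|u\|_1-t\bigr)_+\Bigr),
\]
where $C\ge B$ satisfies $\|D(Yu)-u\|_\infty\le C\|u\|_1$ for all $u$. By induction $\beta^{(j)}=z+j\|z\|_1n$ for $j\le B-1$, and then $\beta^{(B)}=D(y)$. \qed

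\subsection{Proof of Theorem \ref{thm:lower}}
(i) Let $\beta,\beta'$ attain $\tau$ and put $y=X(\beta+\beta')/2$. Either image produces $y$ with noise of norm $\tau\|\beta-\beta'\|/2$. Any estimate is at distance at least $\|\beta-\beta'\|/2$ from one of them.

\medskip
(ii) Let $X=[I_2\ 0]\in\reals^{2\times3}$, and let $\cS_1,\cS_2$ be spanned by $\beta=(1,0,0)$ and $\beta'=(1,1,0)$. Then $\tau=1$ and $\sep_1(\beta)=1/\sqrt2$. At $y=(1,\eps)$ the modified (b) forces the output $\beta$. Relative to $\beta'$ the noise has norm $1-\eps$, while the error is $1>(1+\eps)(1-\eps)$.

\medskip
(iii) Let $X=\tau[I_{Kr}\ 0]$, and let the $\cS_k$ be spanned by disjoint blocks of $r$ observed coordinates. On one block this is a Gaussian location problem, with minimax risk $r\sigma^2/\tau^2$. This suffices if $K\le2$. For $K\ge3$, choose a point of norm $\sigma\sqrt{\ln K}/(4\tau)$ in each block. The pairwise Kullback--Leibler divergences are $(\ln K)/16$. By Fano's inequality every test between these points has worst-case error probability at least $1-\frac1{16}-\frac{\ln2}{\ln3}>\frac14$. The squared half-distance between the points is $\sigma^2(\ln K)/(32\tau^2)$, so the risk is also at least $\sigma^2(\ln K)/(128\tau^2)$.

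\medskip
(iv) We represent the subspaces by spanning matrices $Z_k\in\reals^{p\times r}$ and use Lebesgue measure on $\reals^{Kpr}$. Since $m\ge2r$, for almost every tuple all the matrices $XZ_k$ and $X[Z_k\ Z_\ell]$ with $k\ne\ell$ have full column rank. Then $X$ is injective on $\cS$.

Fix $B$ and the graph of $R$. An \emph{activation pattern} replaces each ReLU in each of the $B$ copies of $R$ by the identity or by zero. Each pattern turns $\bhat$ into an affine map. Its linear part $J$ is a polynomial function of $N+1$ numbers, namely $\eta$ and the parameters of $R$. At every input, $\bhat$ agrees with one of these finitely many affine maps. Finitely many proper affine subspaces cannot cover an open set. So if $\bhat$ agrees with a linear map on a nonempty relatively open part of a subspace, then one of the affine maps agrees with that linear map on the whole subspace.

Under exact recovery we obtain, for each $k$, a pattern with $Z_k=J_kW_k$, where $W_k=XZ_k\in\reals^{m\times r}$. So $(Z_1,\dots,Z_K)$ lies in the image of a polynomial map of $N+1+Kmr$ variables.

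Under (b), $\bhat$ agrees with the linear map $\beta_k(\cdot)$ on an open subset of $\reals^m$. So some pattern has a matrix $J_k$ with column space $\cS_k$. Then $Z_k=J_k'W_k$, where $J'_k$ consists of $r$ columns of $J_k$ and $W_k\in\reals^{r\times r}$. Now the tuple lies in the image of a polynomial map of $N+1+Kr^2$ variables.

There are countably many choices of $B$, graph, patterns and columns. The image of a polynomial map of fewer than $Kpr$ variables is a null set. Outside the union of these null sets, both lower bounds hold.

\medskip
(v) Let $\cS$ be the horizontal axis. Property (b) says that $z+F(z)+F^2(z)=(z_1,0)$ for all $z\in\reals^2$. The first coordinate shows that $F(w)_1=-w_1$ for every $w$ in the image of $F$. The second coordinate, taken at $z$ and at $F(z)$, shows that $F^3(z)_2=z_2$.

Thus $F^3(\reals\times\{h\})$ is a connected subset of $\reals\times\{h\}$. With any point $w$ it contains $F^3(w)=(-w_1,h)$, and hence it contains $(0,h)$. The vertical axis therefore lies in the image of $F$, and so $F$ maps it to itself. The restriction is a continuous $f:\reals\to\reals$ with $h+f(h)+f^2(h)=0$ and $f^3=\mathrm{id}$. The second identity makes $f$ an increasing homeomorphism of finite order, so $f=\mathrm{id}$. This contradicts the first identity. \qed

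\subsection{Proof of Theorem \ref{thm:lip}}
We use Kirszbraun's theorem \cite{Kirszbraun}: a Lipschitz map from a subset of a Euclidean space to a Euclidean space extends to the whole space with the same constant. Let $\Pi(t)=1+t+\dots+t^B$, which is an increasing bijection from $[0,\infty)$ to $[1,\infty)$.

\medskip
(a) Put $\Gamma=X^\T X/\tau^2$. Let $\cH$ be the sum of its eigenspaces with eigenvalue greater than $1$, and let $\cL=\cH^\perp$. For $\delta\in\cS-\cS$ we have $\delta^\T(\Gamma-I)\delta\ge0$, that is,
\[
\|(I-\Gamma)^{1/2}\delta_\cL\|\le\|(\Gamma-I)^{1/2}\delta_\cH\| .
\]
Kirszbraun's theorem gives $G_0:\cH\to\cL$ with $G_0(\beta_\cH)=(I-\Gamma)^{1/2}\beta_\cL$ for $\beta\in\cS$ and $\|G_0(h)-G_0(h')\|\le\|(\Gamma-I)^{1/2}(h-h')\|$. With $v=X^\T y/\tau^2$, define
\[
D(y)=\bigl(\Gamma^{-1}v_\cH,\ \ v_\cL+(I-\Gamma)^{1/2}G_0(\Gamma^{-1}v_\cH)\bigr)\in\cH\oplus\cL .
\]
By the polar decomposition of $X$, we have $v=\Gamma\bstar+\Gamma^{1/2}f$ with $\|f\|\le\|e\|/\tau$. Hence
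\[
D(y)-\bstar=\bigl(\Gamma^{-1/2}f_\cH,\ \ \Gamma^{1/2}f_\cL+(I-\Gamma)^{1/2}w\bigr),
\]
where $w=G_0(\bstar_\cH+\Gamma^{-1/2}f_\cH)-G_0(\bstar_\cH)$ satisfies $\|w\|^2\le\|f_\cH\|^2-\|\Gamma^{-1/2}f_\cH\|^2$. On $\cL$ the block matrix $[\Gamma^{1/2}\ \ (I-\Gamma)^{1/2}]$ has orthonormal rows. So the second component has squared norm at most $\|f_\cL\|^2+\|w\|^2$, and $\|D(y)-\bstar\|\le\|f\|\le\|e\|/\tau$.

It remains to write $D$ in the form \eqref{eq:nn}. Put $\mu=\Pi^{-1}(1/(\eta\tau^2))$, and on $\cH$ put $\Psi=\Pi^{-1}((\eta X^\T X)^{-1})$. These are defined because $\eta\tau^2\le\eta\|X\|^2\le1$. Then
\[
D(y)=\bigl(\Pi(\Psi)z_\cH,\ \Pi(\mu)z_\cL+G(z_\cH)\bigr)
\]
for a Lipschitz map $G$ with $G(0)=0$. Take $F(h,l)=(\Psi h,\ \mu l+g(h))$, with $g$ to be chosen. Summing the iterates gives
\begin{equation}\label{eq:tri}
\sum_{j=0}^BF^j(h,l)=\Bigl(\Pi(\Psi)h,\ \ \Pi(\mu)l+\sum_{j=0}^{B-1}a_j\,g(\Psi^jh)\Bigr),\qquad a_j=\sum_{i=0}^{B-1-j}\mu^i .
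\end{equation}
If $\cH=\{0\}$, take $g=0$. Otherwise $\|\Psi\|<\mu$. The polynomial $Q(t)=\sum_ja_jt^j$ satisfies $(\mu-t)Q(t)=\Pi(\mu)-\Pi(t)$. It has no complex zero with $|t|<\mu$, because $|\Pi(t)|<\Pi(\mu)$ there. So $1/Q(t)=\sum_{n\ge0}c_nt^n$ converges absolutely at $t=\|\Psi\|$. The map $g=\sum_nc_n\,G\circ\Psi^n$ is therefore Lipschitz, and multiplying the two series gives $\sum_ja_j\,g\circ\Psi^j=G$. Thus $\bhat=D$.

\medskip
(b) Here $\eta\le1$, and $P=X^\T X$ is the projector onto the row space.

For the lower bound, suppose that $R$ gives exact recovery and that $\Lambda=\Lip(\eta R)$ is finite. Choose $\beta,\beta'\in\cS$ with $\|X(\beta-\beta')\|=1$ and $\|\beta-\beta'\|=1/\tau$. Let $\delta_j$ be the difference between their $j$th terms in \eqref{eq:nn}, and put $\Sigma_j=\sum_{i\le j}\|\delta_i\|$, with $\Sigma_{-1}=0$. We have $\|I-\eta P\|\le1$ and $\|(I-\eta P)^j\delta_0\|=\eta(1-\eta)^j$. Unrolling the recursion therefore gives $\|\delta_j\|\le\eta(1-\eta)^j+\Lambda\Sigma_{j-1}$. Hence
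\[
1/\tau\le\Sigma_B\le(1+\Lambda)^B\sum_{j=0}^B\eta(1-\eta)^j\le\exp(\Lambda B).
\]

For the upper bound, extend the $1/\tau$-Lipschitz map $P\beta\mapsto(I-P)\beta$ from $P\cS$ to a $1/\tau$-Lipschitz map $G_0$ from the row space to the null space. The map $G(h)=\|h\|G_0(h/\|h\|)$, with $G(0)=0$, is again an extension. It is positively homogeneous and $3/\tau$-Lipschitz.

Since $\eta\le1\le\eta(B+1)$, there is a $t\in[0,1]$ with $\eta\Pi(t)=1$. Put $\mu=\tau^{-2/B}$, and in row-space and null-space coordinates let $F(h,l)=(th,\ \mu l+cG(h))$. By \eqref{eq:tri}, recovery is exact when $c^{-1}=\eta\sum_{j<B}a_jt^j$. For $j\le B/2$,
\[
a_j=\frac{\mu^{B-j}-1}{\mu-1}\ge\frac{1}{2\tau(\mu-1)} .
\]
Also $\eta\sum_{j\le B/2}t^j\ge1/2$, since the terms $t^j$ are nonincreasing. So $c\le4\tau(\mu-1)$. From $1-t=\eta(1-t^{B+1})$ we obtain
\[
\eta R(h,l)=-\bigl(\eta t^{B+1}h,\ (\mu-1)l+cG(h)\bigr).
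\]
Here $\eta t^{B+1}\le1/(B+1)$, and $\mu-1\le6.4\ln(1/\tau)/B$ because $B\ge\ln(1/\tau)$. Therefore
\[
\Lip(\eta R)\le\frac1{B+1}+13(\mu-1)\le90\,\frac{\ln(1/\tau)}{B},
\]
which completes the proof. \qed

\begin{thebibliography}{99}

\bibitem{GOW} D.~Gilton, G.~Ongie, and R.~Willett, ``Neumann networks for linear inverse problems in imaging,'' \emph{IEEE Trans. Comput. Imaging}, vol.~6, 2020. arXiv:1901.03707.

\bibitem{LuDo} Y.~M. Lu and M.~N. Do, ``A theory for sampling signals from a union of subspaces,'' \emph{IEEE Trans. Signal Process.}, vol.~56, 2008.

\bibitem{BD} T.~Blumensath and M.~E. Davies, ``Sampling theorems for signals from the union of finite-dimensional linear subspaces,'' \emph{IEEE Trans. Inf. Theory}, vol.~55, 2009.

\bibitem{Bourrier} A.~Bourrier, M.~E. Davies, T.~Peleg, P.~P\'erez, and R.~Gribonval, ``Fundamental performance limits for ideal decoders in high-dimensional linear inverse problems,'' arXiv:1311.6239.

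\bibitem{BM} L.~Birg\'e and P.~Massart, ``Gaussian model selection,'' \emph{J. Eur. Math. Soc.}, vol.~3, 2001.

\bibitem{Kirszbraun} M.~D. Kirszbraun, ``\"Uber die zusammenziehende und Lipschitzsche Transformationen,'' \emph{Fund. Math.}, vol.~22, 1934.

\bibitem{BHK} S.~Bamberger, R.~Heckel, and F.~Krahmer, ``Approximating positive homogeneous functions with scale invariant neural networks,'' arXiv:2308.02836.

\bibitem{KWI} S.~Karnik, R.~Wang, and M.~Iwen, ``Neural network approximation of continuous functions in high dimensions with applications to inverse problems,'' arXiv:2208.13305.

\bibitem{McShane} E.~J. McShane, ``Extension of range of functions,'' \emph{Bull. Amer. Math. Soc.}, vol.~40, 1934.

\bibitem{JAW} H.~Jiang, J.-H. Ahn, and X.~Wang, ``Lipschitz learning for signal recovery,'' arXiv:1910.02142.

\bibitem{Brunck} F.~Brunck, C.~Hertrich, K.~Ruess, J.~Stade, and A.~Yehudayoff, ``Two ReLU layers is all you need,'' arXiv:2610.28587.

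\bibitem{BW} H.~H. Bauschke and X.~Wang, ``Firmly nonexpansive and Kirszbraun--Valentine extensions: a constructive approach via monotone operator theory,'' \emph{Contemp. Math.}, vol.~513, 2010.

\bibitem{ALM} D.~Azagra, E.~Le~Gruyer, and C.~Mudarra, ``Kirszbraun's theorem via an explicit formula,'' arXiv:1810.10288.

\bibitem{DRZ} D.~Dai, P.~Rigollet, and T.~Zhang, ``Deviation optimal learning using greedy $Q$-aggregation,'' \emph{Ann. Statist.}, vol.~40, 2012.

\bibitem{ZBKM} H.~Zaichyk, A.~Biess, A.~Kontorovich, and Y.~Makarychev, ``Efficient Kirszbraun extension with applications to regression,'' arXiv:1905.11930.

\bibitem{BC} M.~B\u{a}doiu and K.~L. Clarkson, ``Smaller core-sets for balls,'' in \emph{Proc. SODA}, 2003.

\bibitem{CGO} M.~Carlsson, D.~Gerosa, and C.~Olsson, ``An unbiased approach to compressed sensing,'' arXiv:1806.05283.

\bibitem{Yarotsky} D.~Yarotsky, ``Error bounds for approximations with deep ReLU networks,'' \emph{Neural Networks}, vol.~94, 2017.

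\bibitem{BTN} A.~Ben-Tal and A.~Nemirovski, ``On polyhedral approximations of the second-order cone,'' \emph{Math. Oper. Res.}, vol.~26, 2001.

\bibitem{LF} R.~E. Ladner and M.~J. Fischer, ``Parallel prefix computation,'' \emph{J. ACM}, vol.~27, 1980.

\end{thebibliography}

\end{document}
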